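# Optimal precision of quantum sensor networks under Gaussian and Rényi differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ entangled sensors can estimate the average of its local parameters with mean-squared error $O(1/n^2)$. Spencer et al. retain this Heisenberg scaling under the Gaussian mechanism by assuming that a constant fraction of the nodes is honest. We determine the best precision when only $h$ nodes are honest. Fix the sensing time, the privacy parameters and the width $\Delta$ of the parameter range, and let $m=\lfloor n/h\rfloor\to\infty$. Under $\mu$-Gaussian differential privacy, the optimal error is
$$(1+o(1))\,\frac{\Delta^2m}{n^2}\,e^{\mu^2/2-\mu\sqrt{2\ln m}}.$$
An honest fraction is therefore necessary for Heisenberg scaling under this guarantee. Yet even with one honest node, entanglement gives an unbounded advantage over classical protocols whose only setup is public randomness. Under Rényi privacy of order $\alpha>1$, the optimal error is $\Theta(m^{1-1/\alpha}/n^2)$. For any nontrivial privacy profile, its order is set by the true-positive rate allowed to an attacker at false-positive rate $1/m$. Adversaries are computationally unbounded. Our lower bounds cover all finite-dimensional interactive protocols, even with a trusted pure entangled state and public randomness. Protocols attaining these rates need neither resource, but use private channels when $h>1$.

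## I. Introduction

Entanglement lowers the mean-squared error for the average of $n$ local fields from the standard quantum limit $O(1/n)$ to the Heisenberg limit $O(1/n^2)$ [1]. Spencer, Shi, Khabiboulline, Alagic and Gorshkov [2] asked whether this gain survives when the nodes require differential privacy from one another. In their noisy Hamiltonian protocol, each node shifts its field by a random amount that stays fixed throughout the experiment. With one honest node and constant privacy, their analysis gives only the standard quantum limit. With a constant fraction of honest nodes, a verified GHZ state and Gaussian noise, it gives the Heisenberg limit.

We ask how much precision remains if the guarantee of the Gaussian mechanism is kept and the honest fraction is dropped. That guarantee is a whole curve of $(\varepsilon,\delta)$ pairs, known as Gaussian differential privacy [3]. Zero-concentrated privacy [4] and Rényi privacy [5] are its standard relaxations. For classical protocols with one honest node, all three lead to error of order $1/n$. We show that entangled networks do better, by an amount that depends on the notion chosen; see Table I.

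The gain comes from sensing for a short time. The adversary's acceptance probability is then a slowly varying function of the field, so rare shifts suffice to bound its likelihood ratio. The short time also limits how often a large likelihood ratio can occur. In the converse direction, we use an uncertainty relation to turn any precise protocol into an attack on some node.

| Privacy requirement | Classical | Optimal quantum | Leading constant |
|---|---|---|---|
| $\mu$-Gaussian or $\frac{\mu^2}{2}$-zero-concentrated | $\Omega(m)$ | $\sim m\,e^{\mu^2/2-\mu\sqrt{2\ln m}}$ | Exact |
| Rényi of order $\alpha>1$ | $\Omega(m)$ | $\Theta(m^{1-1/\alpha})$ | Within a factor $4/3$ |
| Profile $\beta$ with $\beta(0)=0$, $\beta'(0)=\infty$ | $\Omega(m)$ | $\Theta(1/\beta(1/m))$ | Within a factor $4/3$ |

*Table I. Mean-squared error in units of $\Delta^2/n^2$ as $m=\lfloor n/h\rfloor\to\infty$, with all other parameters fixed. Heisenberg scaling corresponds to a bounded entry. The factor $4/3$ refers to protocols with trusted resources (Sec. II A).*

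The closest earlier result is in Appendix B of Ref. [2]. It shows that a single GHZ shot is more private than the classical analysis of its Laplace noise suggests. It does not give an analytic bound for a complete estimation protocol, or a converse. The classical barrier is due to Refs. [6–8]. Quantum advantages in the error exponents of locally private hypothesis testing appear in Refs. [9, 10]. Alabi and Khabiboulline [11] obtain an unbounded advantage for two-party Hamming distance against parties who must send the prescribed messages. Our adversaries may behave arbitrarily and may keep entangled side information, as in Ref. [12]. Other limits on private sensing use Fisher or mutual information in place of differential privacy [13, 14].

We state the results below and give the model in Sec. II. Section III proves the general lower bound, Sec. IV constructs the protocol, and Sec. V combines them. We discuss open questions in Sec. VI. Two short supporting arguments are in the appendices.

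### A. Main result

The parameters satisfy $\theta_i\in[0,\Delta]$, the sensing time is $t$, and the target is $q=\frac1n\sum_i\theta_i$. At least $h$ nodes are honest, and $m=\lfloor n/h\rfloor$.

**Definition 1 (Optimal error).** The *normalized error* of a protocol with estimate $Q$ is
$$r=\frac{n^2}{\Delta^2}\sup_{\boldsymbol\theta}\mathbb E[(Q-q)^2],$$
evaluated when all parties follow the protocol. The infimum of $r$ over the protocols of Sec. II A that meet a given privacy requirement is $r^*$.

Protocols may use two *trusted resources*: an initial pure state and a common source of randomness (CSR). All $o(1)$ terms refer to $m\to\infty$, with $t$, $\Delta$ and the privacy requirement fixed.

**Theorem 1 (Gaussian and zero-concentrated privacy).** Fix $\mu>0$. Under $\mu$-Gaussian privacy, and also under $\frac{\mu^2}{2}$-zero-concentrated privacy,
$$r^*=(1+o(1))\,m\,e^{\mu^2/2-\mu\sqrt{2\ln m}}.$$
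The upper bound uses no trusted resources.

For comparison, the Gaussian noise of Ref. [2], calibrated to $h$ honest nodes, contributes $n/(h\mu^2)$ to $r$.

**Theorem 2 (Rényi privacy).** Fix $\alpha>1$ and $\varepsilon>0$. Under $(\alpha,\varepsilon)$-Rényi privacy,
$$\frac34-o(1)\le\frac{r^*}{c_{\alpha,\varepsilon}\,m^{1-1/\alpha}}\le1+o(1),\qquad c_{\alpha,\varepsilon}=\frac{\alpha(\alpha-1)^{1/\alpha-1}}{\big[4(e^{(\alpha-1)\varepsilon}-1)\big]^{1/\alpha}}.$$
The order $m^{1-1/\alpha}$ is attained without trusted resources.

With one honest node, the mean-squared error is thus $\Theta(n^{-1-1/\alpha})$. Every exponent strictly between the standard quantum limit and the Heisenberg limit is optimal for some Rényi order, at a constant privacy budget.

A *privacy profile* $\beta$ bounds an attacker's true-positive rate by $\beta(a)$ when its false-positive rate is $a$. To treat general profiles, define
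$$\Lambda_{m,s}=\inf\big\{m\,\mathbb E_0\varphi+s\,\mathbb E_1\varphi^2:\ \varphi\ge0,\ \mathbb E_1\varphi=1\big\}.\tag{1}$$
The infimum also runs over all pairs of distributions $P_0,P_1$ on finite sets that the privacy requirement allows. The expectations $\mathbb E_0,\mathbb E_1$ refer to this pair.

**Theorem 3 (General profiles).** Let $\beta$ be a profile with $\beta(1/2)>1/2$.

1. For all $1\le h\le n$, we have $r^*=\Theta(1/\beta(1/m))$. The constants depend only on $t\Delta$ and $\beta(1/2)$, and the upper bound uses no trusted resources.
2. If $\beta(0)=0$ and $\beta(a)/a\to\infty$ as $a\to0$, then
$$\big(\tfrac34-o(1)\big)\Lambda_{m,1/4}\le r^*\le(1+o(1))\Lambda_{m,1/4}.$$

In particular, for a fixed such profile with $\beta(0)=0$, Heisenberg scaling is possible if and only if $h=\Omega(n)$. For the Gaussian guarantee, the honest fraction assumed in Ref. [2] cannot be removed. Its GHZ verification and CSR can be replaced by private channels.

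## II. Preliminaries

### A. Entangled sensor network

Node $i$ has a sensor qubit with Hamiltonian $\theta_i\sigma^z/2$, available for time $t$.

**Definition 2 (Protocol).** A protocol runs for finitely many rounds among the nodes and a client, who outputs $Q$. The parties hold finite-dimensional registers and may apply arbitrary local channels and controls. They may broadcast classical messages and exchange classical or quantum messages over private authenticated channels. They may start from a trusted pure state, independent of $\boldsymbol\theta$ and shared among them. They may also consult a CSR, whose values are public.

The trusted state idealizes the verified GHZ state of Ref. [2]. We require it to be pure because a dealer who hides noise in a mixed state is doing the work of a curator.

An *adversary* controls the client and any set of at most $n-h$ nodes. It may deviate arbitrarily and has unlimited computation and quantum memory. If no trusted state is used, it may also control the source of entanglement.

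### B. Gaussian and Rényi differential privacy

An *attack* is an adversary together with a measurement of its final state. Given two parameter vectors that differ at one honest node, taken in either order, an attack yields outcome distributions $P_0,P_1$. We write $\ell=dP_1/dP_0$. A *test* is a function $g$ of the outcome with values in $[0,1]$. Its false-positive rate is $a=\mathbb E_0g$ and its true-positive rate is $b=\mathbb E_1g$.

**Definition 3 (Privacy profile [3]).** A profile is a continuous, concave, nondecreasing function $\beta:[0,1]\to[0,1]$ with $\beta(a)\ge a$, such that $b\le\beta(a)$ is equivalent to $1-a\le\beta(1-b)$. A protocol has profile $\beta$ if $b\le\beta(a)$ for every attack and test.

Here $1-\beta$ is a symmetric trade-off function in the language of Ref. [3]. When verifying a profile, it suffices to consider $a\le1/2$. Indeed, $b\le a$ is harmless, and if $b>a>1/2$ we exchange the two inputs and use the test $1-g$.

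**Definition 4 (Gaussian, Rényi and zero-concentrated privacy [3–5]).** Let $\Phi$ be the standard normal distribution function. A protocol has

- *$\mu$-Gaussian privacy* if it has the profile $\beta_\mu(a)=\Phi(\Phi^{-1}(a)+\mu)$;
- *$(\alpha,\varepsilon)$-Rényi privacy* if every attack has $P_1\ll P_0$ and $\mathbb E_1\ell^{\alpha-1}\le e^{(\alpha-1)\varepsilon}$;
- *$\frac{\mu^2}2$-zero-concentrated privacy* if it has $(\alpha,\alpha\mu^2/2)$-Rényi privacy for all $\alpha>1$.

We use the known fact that $\mu$-Gaussian privacy implies $\frac{\mu^2}2$-zero-concentrated privacy [3]. The normal tail estimate $\Phi(-z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ gives $-\Phi^{-1}(a)=\sqrt{2\ln(1/a)}+o(1)$, and hence
$$\beta_\mu(a)\sim a\,e^{\mu\sqrt{2\ln(1/a)}-\mu^2/2}\qquad(a\to0).\tag{2}$$

## III. Precision forces an attack

In this section, we show that a precise protocol always leaks a statistic of the kind appearing in Eq. (1). The attack runs the protocol coherently, a standard device in quantum cryptography [15, 16]. The balance between local and collective terms in Lemma 1 is analogous to the one in channel-extension bounds for noisy metrology [17, 18]. Here it is applied only to the final state, so the number of rounds plays no role.

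### A. An uncertainty relation for sums

Classically, a precise estimate of a sum lets the other parties predict some summand. The following lemma is a quantum version in which the predictor $G+iW$ need not be Hermitian.

**Lemma 1 (Non-Hermitian predictor).** Let $\Psi$ be a unit vector in a finite-dimensional space $A_1\otimes\cdots\otimes A_m\otimes C$. Let $X_j$ be Hermitian on $A_j$ and $Y$ be Hermitian on $C$. Suppose that $S=\sum_jX_j-Y$ satisfies $\|S\Psi\|^2\le r$. For every $s\in(0,1)$, there are an index $j$ and Hermitian operators $G,W$ acting outside $A_j$ such that
$$m\|(X_j-G-iW)\Psi\|^2+4s\|W\Psi\|^2\le\frac r{1-s}.\tag{3}$$

*Proof.* For each $j$, let $G_j,W_j$ minimize the left side, and call the minimum $J_j$. It exists because this is a real least-squares problem. Let $\Pi_j$ project onto the support of the reduced state outside $A_j$. Compressing $G_j,W_j$ by $\Pi_j$ cannot increase either norm, so we assume they are supported there. Put
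$$v_j=(X_j-G_j-iW_j)\Psi,\qquad u_j=-imv_j.$$
Inner products are antilinear in the first argument. Varying $G_j$ and $W_j$ shows that, for every Hermitian $O$ acting outside $A_j$,
$$\operatorname{Im}\langle u_j,O\Psi\rangle=0,\qquad\operatorname{Re}\langle u_j,O\Psi\rangle=4s\operatorname{Re}\langle W_j\Psi,O\Psi\rangle.\tag{4}$$

We first show that $u_j=B_j\Psi$ for a Hermitian $B_j$ on $A_j$. Take a Schmidt decomposition $\Psi=\sum_k\sqrt{p_k}|a_k\rangle|c_k\rangle$ with all $p_k>0$. Since $\Pi_ju_j=u_j$, we can write $u_j=B\Psi$, where $B$ acts on $A_j$ and vanishes on vectors orthogonal to all $a_k$. The first identity in (4) gives $\langle\Psi|(B-B^\dagger)\otimes O|\Psi\rangle=0$ for Hermitian $O$, and so for all $O$. Taking $O=|c_k\rangle\langle c_l|$ shows that the block of $B$ on $\operatorname{span}\{a_k\}$ is Hermitian. Adding the adjoint of its off-diagonal block makes $B$ Hermitian and leaves $B\Psi$ unchanged.

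The operator $S-X_j$ acts outside $A_j$, and $X_j\Psi=v_j+G_j\Psi+iW_j\Psi$. By (4),
$$\operatorname{Im}\langle u_j,S\Psi\rangle=\operatorname{Im}\langle u_j,X_j\Psi\rangle=m\|v_j\|^2+4s\|W_j\Psi\|^2=J_j.$$
With $u=\sum_ju_j$, the Cauchy–Schwarz inequality gives
$$\sum_jJ_j\le\sqrt r\,\|u\|.\tag{5}$$

To bound $\|u\|$, apply (4) to $O=\sum_{k\ne j}B_k$, for which $O\Psi=u-u_j$. Also $\operatorname{Re}\langle W_j\Psi,u_j\rangle=4s\|W_j\Psi\|^2\ge0$. Therefore
$$\begin{aligned}\|u\|^2&=\sum_j\Big(m^2\|v_j\|^2+4s\operatorname{Re}\langle W_j\Psi,u-u_j\rangle\Big)\\&\le\sum_j\Big(m^2\|v_j\|^2+4s\|W_j\Psi\|\,\|u\|\Big)\\&\le\sum_j\Big(m^2\|v_j\|^2+4sm\|W_j\Psi\|^2+\frac sm\|u\|^2\Big)\\&=m\sum_jJ_j+s\|u\|^2.\end{aligned}$$
Together with (5), this yields $\frac1m\sum_jJ_j\le r/(1-s)$. ∎

### B. From a predictor to a measurement

An adversary cannot in general measure $G+iW$. It can, however, measure in the basis of right singular vectors of this operator.

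**Theorem 4 (Lower bound for every protocol).** Fix a privacy requirement from Sec. II B and $s\in(0,1)$. If a private protocol has normalized error $r$, and $r'=r/(1-s)<m/8$, then
$$\sqrt{\Lambda_{m,s}}\le\frac{\sqrt{r'}+2}{1-\sqrt{8r'/m}}.\tag{6}$$

*Proof.* Choose $m$ disjoint groups of $h$ nodes. One node of group $j$ receives the parameter $\Delta X_j$, where $X_j\in\{0,1\}$ is stored in a qubit prepared in $|+\rangle$. All other parameters are zero.

We purify the execution. Every local channel is replaced by an isometry, and each party keeps what it would have discarded. Each party also keeps an untouched copy of every classical message it sends or receives. CSR values are put in superposition, with an untouched copy for each party. Let $\Psi$ be the final state, let $A_j$ comprise the registers of group $j$, and let $Y=nQ/\Delta$. Then $\|S\Psi\|^2$ is an average of normalized errors, so it is at most $r$.

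Take $j,G,W$ from Lemma 1, and let $\rho_x$ be the state outside $A_j$ given $X_j=x$. Suppose that group $j$ is honest and its selected node has parameter $x\Delta$. The remaining parties obtain $\rho_x$ by running their part of the purified execution and simulating their own sensors. The copies in $A_j$ account for the decoherence of the CSR values and of the classical messages seen by group $j$. Hence every measurement of $\rho_0,\rho_1$ is an attack.

Put $F=G+iW$. In Hilbert–Schmidt norm, let
$$e_0=\|F\sqrt{\rho_0}\|^2,\qquad e_1=\|(F-1)\sqrt{\rho_1}\|^2,\qquad\omega_x=\|W\sqrt{\rho_x}\|.$$
Equation (3) reads $(me_0+4s\omega_1^2)+(me_1+4s\omega_0^2)\le2r'$. After exchanging the labels and replacing $F$ by $1-F$ if necessary,
$$me_0+4s\omega_1^2\le r',\qquad e_1\le2r'/m<1/4.\tag{7}$$

Write a singular value decomposition $F=\sum_k\sigma_k|f_k\rangle\langle g_k|$, with complete orthonormal bases. The adversary measures in the basis $g_k$, so $P_x(k)=\langle g_k|\rho_x|g_k\rangle$. We also use the distribution $\tilde P(k)=\langle f_k|\rho_1|f_k\rangle$. Then
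$$\sum_k\sigma_k^2P_0(k)=e_0,\qquad\sum_k\sigma_k^2\tilde P(k)=\|F^\dagger\sqrt{\rho_1}\|^2\le(2\omega_1+2)^2,$$
where the inequality follows from $F^\dagger=1+(F-1)-2iW$. The reverse triangle inequality, applied to each row $\langle f_k|(F-1)\sqrt{\rho_1}$, gives
$$\sum_k\Big(\sigma_k\sqrt{P_1(k)}-\sqrt{\tilde P(k)}\Big)^2\le e_1.$$

Define $\varphi_k=\min\{\sigma_k^2,\tilde P(k)/P_1(k)\}$, with $\varphi_k=0$ if $P_1(k)=0$. Then $\mathbb E_0\varphi\le e_0$ and $\mathbb E_1\varphi^2\le\sum_k\sigma_k^2\tilde P(k)$. Moreover,
$$1-\mathbb E_1\varphi=\sum_k\big(\tilde P(k)-\sigma_k^2P_1(k)\big)_+\le2\sum_k\sqrt{\tilde P(k)}\,\Big|\sqrt{\tilde P(k)}-\sigma_k\sqrt{P_1(k)}\Big|\le2\sqrt{e_1}.$$
By (7) and the triangle inequality in the plane,
$$\big(m\mathbb E_0\varphi+s\mathbb E_1\varphi^2\big)^{1/2}\le\sqrt{r'}+2.$$
Dividing $\varphi$ by $\mathbb E_1\varphi\ge1-\sqrt{8r'/m}$ proves (6). ∎

The proof does not use the sensing time, so it also applies to nodes that know their parameters exactly. We will mostly use the following consequence:
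$$\Lambda_{m,s}\ge L_m,\quad L_m\to\infty,\quad L_m=o(m)\quad\Longrightarrow\quad r^*\ge(1-s-o(1))L_m.\tag{8}$$
Indeed, either $r'\ge L_m$, or $r'=o(m)$ and (6) applies.

## IV. Noisy Hamiltonian protocol with rare jumps

We keep the idea of Ref. [2] that each node adds one fixed random shift to its Hamiltonian. We shorten the sensing time and use a shift that is usually zero. The other ingredients are known: phase estimation with a tapered probe [19], pairwise masks [20], and splitting noise into gamma or negative binomial shares [20, 21].

### A. The protocol

Fix a time $\tau\le t$ with $\xi=\tau\Delta\le1/2$. Each node holds $K$ qubits, with basis $|0\rangle,\dots,|d-1\rangle$ and $d=2^K$. It swaps qubit $l=0,\dots,K-1$ into its sensor for time $2^l\tau/d$. For a field $x$, this takes total time less than $\tau$ and implements
$$U_x=e^{i\tau xN},\qquad N=\sum_{k=0}^{d-1}\frac{k-(d-1)/2}{d}\,|k\rangle\langle k|,\qquad\|N\|\le\tfrac12.$$

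The probe is specified by a real $C^1$ function $w$ on $[0,1]$ with $w(0)=w(1)=0$ and $\int w^2=1$. Let $c_k\propto w(k/d)$ be normalized amplitudes, and set
$$I_w=\int_0^1w'(u)^2\,du,\qquad V_w=\int_0^1(u-\tfrac12)^2w(u)^2\,du.$$

Let $\nu_j\propto(1+|j|)^{-6}$ be a distribution on $\mathbb Z$. A *jump* $\mathcal J$ is drawn as follows. With probability $1-\xi^3$, it is uniform on $\{\Delta,-\Delta\}$. Otherwise it equals $\pi j/\tau$, with $j\sim\nu$. It is symmetric, has a finite fourth moment, and satisfies $\mathbb E\mathcal J^2\le(1+O(\xi))\Delta^2$.

**Algorithm 1 (Noisy Hamiltonian protocol with rare jumps).** The inputs are $\tau,w,d,h$ and $p\in(0,1)$.

1. The nodes receive the state $\sum_kc_k|k\rangle^{\otimes n}$.
2. Node $i$ draws a negative binomial number with generating function $\big(\frac{1-p}{1-pz}\big)^{1/h}$. It lets $\eta_i$ be the sum of that many independent jumps.
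3. It senses with Hamiltonian $(\theta_i+\eta_i)\sigma^z/2$, which applies $U_{\theta_i+\eta_i}$.
4. It obtains $y_i\in\mathbb Z_{2d}$ from the measurement $M_y=\frac1{2d}\sum_{k,k'}e^{i\pi(k-k')y/d}|k\rangle\langle k'|$.
5. If $h>1$, each pair of nodes privately shares a uniform element of $\mathbb Z_{2d}$. One adds it to its outcome and the other subtracts it. Every node then broadcasts its result.
6. The client sums the broadcasts to get $y=\sum_iy_i \bmod 2d$, and outputs $Q=\frac d{n\tau}\sin(\pi y/d)$.

The noise is discarded after use, so adding it is a channel on a finite-dimensional register, as Definition 2 requires.

### B. Correctness and privacy

**Theorem 5 (Performance of Algorithm 1).** Let $\kappa>1/4$ if the probe state is trusted, and $\kappa>\pi^2/4$ otherwise. Let $\zeta>0$. There are $\lambda_0,\gamma_0>0$, depending only on $\kappa$, $\zeta$ and $t\Delta$, with the following property. For all $0<\lambda\le\lambda_0$, $\gamma\ge\gamma_0$ and $1\le h\le n$, some instance of Algorithm 1 has
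$$r\le\frac\kappa{\lambda^2}+(1+\zeta)\frac n{h\gamma},\tag{9}$$
and every attack and test on it satisfies
$$\sqrt b\le\sqrt a+\min\{\lambda,\sqrt{\gamma a}\}.\tag{10}$$

*Proof.* We first describe the measurement of the sum of the outcomes of a set $H$ of nodes. Let $T_l=\sum_k|k+l\rangle\langle k|$, where terms outside $\{0,\dots,d-1\}$ are omitted. Then $M_y=\frac1{2d}\sum_{|l|<d}e^{i\pi ly/d}T_l$ and $U_x^\dagger T_lU_x=e^{-i\tau xl/d}T_l$. Summing over outcomes with a fixed total forces all the indices $l$ to agree modulo $2d$, and hence to be equal. The total $y$ therefore corresponds to the operator
$$\frac1{2d}\sum_{|l|<d}e^{il(\pi y-\tau Z)/d}\,T_l^{\otimes|H|},\qquad Z=\sum_{i\in H}(\theta_i+\eta_i),\tag{11}$$
on the incoming registers. Whatever their state, the parameters enter only through $Z$.

*Correctness.* Take $H$ to be all the nodes, and write $\hat\chi=\pi y/d$ and $\chi=\tau Z/d$. Equation (11) gives $\mathbb E[e^{i\hat\chi}\mid Z]=\Gamma e^{i\chi}$, where $\Gamma=\sum_kc_kc_{k+1}$ and $c_d=0$. Hence
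$$\operatorname{Var}(nQ\mid Z)\le\frac{d^2}{\tau^2}(1-\Gamma^2)\le\frac{2d^2}{\tau^2}(1-\Gamma)=\frac{d^2}{\tau^2}\sum_k(c_{k+1}-c_k)^2,$$
and the last expression tends to $I_w/\tau^2$ as $d\to\infty$. The conditional bias obeys
$$\big|\mathbb E[nQ\mid Z]-Z\big|\le(1-\Gamma)|Z|+\tau Z^2/d.$$
This tends to zero in mean square, uniformly in $\boldsymbol\theta$, because the noise has a finite fourth moment. The noise is centered, so
$$\limsup_{d\to\infty}r\le\frac{I_w}{\xi^2}+\frac{n\operatorname{Var}\eta_1}{\Delta^2}.\tag{12}$$
Each node makes $p/(h(1-p))$ jumps on average. The last term is thus at most $(1+O(\xi))\,np/(h(1-p))$.

*Privacy.* Let $H$ be a set of exactly $h$ honest nodes containing the target, and give all other nodes to the adversary. The masks inside $H$ make its broadcasts uniform subject to their sum. After removing the masks it knows, the adversary learns only the total outcome of $H$.

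Let $\Omega$ purify the incoming registers of $H$ and the adversary's memory. By (11), we may apply all of $U_Z$ to one honest register. The acceptance probability of any test, given $Z$, is then
$$\|f(Z)\|^2,\qquad f(z)=DU_z\Omega,$$
for a fixed contraction $D$. Let $z$ and $z+x$ be the two sums of honest parameters, so that $|x|\le\Delta$, and let $\eta=\sum_{i\in H}\eta_i$. Minkowski's inequality gives
$$\sqrt b\le\sqrt a+\big(\mathbb E\|f(z+x+\eta)-f(z+\eta)\|^2\big)^{1/2}.\tag{13}$$

We bound the last term in two ways. First, it is at most $\|(U_x-1)\Omega\|\le\xi\|N\Omega\|$. Here $\|N\Omega\|\le1/2$ always, and $\|N\Omega\|^2\to V_w$ as $d\to\infty$ for a trusted probe.

Second, Lemma 3 in Appendix A gives, for every $z'$,
$$\|f(z'+x)-f(z')\|^2\le C_\xi\,\mathbb E\|f(z'+\mathcal J)\|^2,\qquad C_\xi=1+O(\xi).$$
The total number of jumps in $\eta$ equals $k$ with probability $(1-p)p^k$. Adding one more jump multiplies each of these probabilities by at most $1/p$. The law of $\eta+\mathcal J$ is therefore at most $1/p$ times the law of $\eta$, and the last term of (13) is at most $\sqrt{C_\xi a/p}$.

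*Choice of parameters.* Take $p=C_\xi/\gamma$. For an untrusted probe, take $w(u)=\sqrt2\sin\pi u$ and $\xi=2\lambda$. Then $I_w/\xi^2=\pi^2/(4\lambda^2)$.

For a trusted probe, narrow Gaussians centered at $1/2$ and smoothly cut off make $I_wV_w$ arbitrarily close to $1/4$. Choose $w$ and $V'>V_w$ with $I_wV'<\kappa$, and take $\xi=\lambda/\sqrt{V'}$.

In both cases, choosing $\lambda_0$ small and $\gamma_0$ large ensures that $\tau\le t$, $\xi\le1/2$, $p\le 1/2$ and $C_\xi(1+O(\xi))/(1-p)\le1+\zeta$. Equations (9) and (10) follow for all large $d$. ∎

## V. Optimal privacy-utility tradeoffs

We now prove Theorems 1–3. Two observations convert (10) into a profile guarantee. By concavity and monotonicity, every profile satisfies
$$\beta(a_*)\min\{1,a/a_*\}\le\beta(a)\qquad(0<a_*\le1).\tag{14}$$
The second observation absorbs the term $\sqrt a$ in (10).

**Lemma 2 (Steep profiles).** Let $\beta$ be a profile with $\beta(a)/a\to\infty$ as $a\to0$, and let $\zeta\in(0,1)$. There is $\lambda_1>0$ such that a protocol has profile $\beta$ whenever all its tests satisfy
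$$\sqrt b\le\sqrt a+\min\big\{\lambda_1,(1-\zeta)\sqrt{\beta(a)}\big\}.$$

*Proof.* Choose $a_0\in(0,1/2)$ such that $\sqrt a\le\zeta\sqrt{\beta(a)}$ for $a\le a_0$. The second term in the minimum handles this range. By concavity, $\sqrt{\beta(a)}-\sqrt a$ has a positive minimum on $[a_0,1/2]$. Take this minimum as $\lambda_1$. ∎

For the lower bounds, consider a pair with $P_1\ll P_0$ and a statistic $\varphi$ as in (1). Put $\mathcal Q=\mathbb E_1[\ell^{\alpha-1};\varphi>0]$. Hölder's inequality, applied under $P_1$ to
$$\varphi=(\varphi/\ell)^{\frac{\alpha-1}{\alpha+1}}\,(\varphi^2)^{\frac1{\alpha+1}}\,(\ell^{\alpha-1})^{\frac1{\alpha+1}},$$
gives $1\le(\mathbb E_0\varphi)^{\alpha-1}\,\mathbb E_1\varphi^2\cdot\mathcal Q$. The weighted arithmetic–geometric mean inequality then yields
$$m\mathbb E_0\varphi+s\mathbb E_1\varphi^2\ge\alpha\Big(\frac m{\alpha-1}\Big)^{1-1/\alpha}\Big(\frac s{\mathcal Q}\Big)^{1/\alpha}.\tag{15}$$

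### A. Gaussian and zero-concentrated privacy

*Proof of Theorem 1.* It suffices to prove the lower bound for zero-concentrated privacy and the upper bound for Gaussian privacy.

For the lower bound, we have $\mathcal Q\le e^{\alpha(\alpha-1)\mu^2/2}$ for every $\alpha>1$. Take $\alpha=\sqrt{2\ln m}/\mu$ in (15). Since $\alpha\ge(\alpha-1)^{1-1/\alpha}$,
$$\Lambda_{m,s}\ge s^{1/\alpha}\,m\,e^{\mu^2/2-\mu\sqrt{2\ln m}}.$$
For fixed $s$, the factor $s^{1/\alpha}$ tends to one. Apply (8), and then let $s\to0$.

For the upper bound, fix $L>0$ and $\zeta\in(0,1)$. Use Theorem 5 with an untrusted probe, $\kappa=3$, and
$$a_*=L/m,\qquad\lambda=(1-\zeta)\sqrt{\beta_\mu(a_*)},\qquad\gamma=\lambda^2/a_*.$$
By (2), $\lambda\to0$ and $\gamma\to\infty$. Equations (10) and (14) and Lemma 2 give $\mu$-Gaussian privacy for large $m$. Equation (2) also gives $\beta_\mu(L/m)\sim L\beta_\mu(1/m)$. Since $n/h\sim m$, Eq. (9) becomes
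$$r\le(1+o(1))\,\frac{3/L+1+\zeta}{(1-\zeta)^2}\cdot\frac1{\beta_\mu(1/m)}.$$
Let $L\to\infty$ and $\zeta\to0$, and use (2) once more. ∎

### B. Rényi privacy

*Proof of Theorem 2.* Write $\mathcal Q_0=e^{(\alpha-1)\varepsilon}$.

For the lower bound, we need only consider pairs and statistics whose cost in (1) is at most $c_{\alpha,\varepsilon}m^{1-1/\alpha}$. Set $\varphi$ to zero on $\{\ell\le\ln m\}$. This lowers $\mathbb E_1\varphi$ by at most $(\ln m)\mathbb E_0\varphi=o(1)$, so renormalizing multiplies the cost by at most $1+o(1)$. Markov's inequality gives $P_1(\ell>\ln m)\le\mathcal Q_0(\ln m)^{1-\alpha}=o(1)$. By Jensen's inequality,
$$\mathbb E_1[\ell^{\alpha-1};\ell\le\ln m]=\mathbb E_0[\ell^\alpha;\ell\le\ln m]\ge P_1(\ell\le\ln m)^\alpha=1-o(1).$$
The new statistic therefore has $\mathcal Q\le\mathcal Q_0-1+o(1)$. Equation (15) gives $\Lambda_{m,1/4}\ge(1-o(1))c_{\alpha,\varepsilon}m^{1-1/\alpha}$, and (8) proves the lower bound.

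For the upper bound, fix $\zeta\in(0,1)$ and use Theorem 5 with
$$a_*=\frac{\alpha-1}{4m},\qquad\lambda^{2\alpha}=(1-\zeta)(\mathcal Q_0-1)a_*^{\alpha-1},\qquad\gamma=\lambda^2/a_*.$$
Again $\lambda\to0$ and $\gamma\to\infty$. By (10), every attack has $P_1\ll P_0$ and $\ell\le(1+\sqrt\gamma)^2$. For $L>1$, the test $\{\ell>L\}$ has $a\le b/L$, so (10) also gives $P_1(\ell>L)\le\lambda^2/(1-L^{-1/2})^2$. For any $1<L_1<L_2$, it follows that
$$\mathbb E_1\ell^{\alpha-1}\le L_1^{\alpha-1}+\frac{L_2^{\alpha-1}\lambda^2}{(1-L_1^{-1/2})^2}+\frac{(1+\sqrt\gamma)^{2(\alpha-1)}\lambda^2}{(1-L_2^{-1/2})^2}.$$
As $m\to\infty$, the right side tends to
$$L_1^{\alpha-1}+\frac{(1-\zeta)(\mathcal Q_0-1)}{(1-L_2^{-1/2})^2}.$$
This is below $\mathcal Q_0$ when $L_1$ is close to one and $L_2$ is large. The protocol is thus private for large $m$. Its error is
$$r\le\frac{\kappa+(1+\zeta+o(1))(\alpha-1)/4}{\lambda^2}.$$
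With a trusted probe, letting $\kappa\to1/4$ and $\zeta\to0$ gives the constant $c_{\alpha,\varepsilon}$. With an untrusted probe, $\kappa=3$ gives the same order in $m$. ∎

### C. General profiles

*Proof of Theorem 3.* We first show that
$$\frac1{4\beta(1/m)}\le\Lambda_{m,1/4}\le\frac5{4\beta(1/m)}.\tag{16}$$
For the upper bound, use two outcomes, the first with probabilities $1/m$ and $\beta(1/m)$. Let $\varphi$ equal $1/\beta(1/m)$ on that outcome and zero on the other.

For the lower bound, suppose that $\varphi$ has cost $\Lambda$ in (1), and put $M=2\Lambda$. The test $\min\{\varphi/M,1\}$ has false-positive rate at most $1/m$. Since $\varphi\le\min\{\varphi,M\}+\varphi^2/(4M)$, we obtain $1\le2\Lambda\beta(1/m)+1/2$. This proves (16).

*Part 1, lower bound.* Take $s=1/4$ in Theorem 4. Either $r'\ge m/32$, or (6) gives $\Lambda_{m,1/4}\le8r'+32$. Using (16) and $\beta(1/m)\ge1/m$, in both cases
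$$r\ge\frac1{43\,\beta(1/m)}-3.$$
The usual Heisenberg bound removes the additive constant. Compare the parameter vector $0$ with the vector whose entries all equal $x=\min\{\Delta,1/(nt)\}$. The Hamiltonians differ in norm by $nx/2$, so the purified final states differ in norm by at most $ntx/2\le1/2$. The two output distributions then overlap in mass at least $1/2$, and one of the two mean-squared errors is at least $x^2/8$. Hence $r\ge\frac18\min\{1,(t\Delta)^{-2}\}$. The two bounds together give $r=\Omega(1/\beta(1/m))$.

*Part 1, upper bound.* Put $e^{\varepsilon_0}=2\beta(1/2)$ and $c=1-e^{-\varepsilon_0/2}$. For $a\le1/2$, concavity gives $\beta(a)\ge e^{\varepsilon_0}a$, and hence $\sqrt a+c\sqrt{\beta(a)}\le\sqrt{\beta(a)}$. Take an untrusted probe, $\kappa=3$, $\zeta=1$, and
$$\lambda=\min\{\lambda_0,c\sqrt{\beta(1/m)}\},\qquad\gamma=m\lambda^2.$$
If $\gamma\ge\gamma_0$, then (10) and (14) give the profile $\beta$. Since $n/h\le2m$, Eq. (9) gives $r\le7/\lambda^2$.

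If $\gamma<\gamma_0$, keep the probe and sensing time but change the noise. Let each $\eta_i$ be the difference of two independent gamma variables of shape $1/h$ and scale $\Delta/\varepsilon_0$. The sum of $h$ such terms has the Laplace distribution of scale $\Delta/\varepsilon_0$. By (11), the adversary sees only a post-processing of the noisy honest sum. Thus $b\le e^{\varepsilon_0}a\le\beta(a)$ for $a\le1/2$. Equation (12) still holds, and for large $d$ it gives
$$r\le3/\lambda^2+4m/\varepsilon_0^2\le(3+4\gamma_0/\varepsilon_0^2)/\lambda^2.$$
In both cases $r=O(1/\beta(1/m))$.

*Part 2.* By (16) and the hypotheses, $\Lambda_{m,1/4}\to\infty$ and $\Lambda_{m,1/4}=o(m)$. The lower bound is therefore (8).

For the upper bound, we turn a nearly optimal statistic in (1) into a random choice of sensing time and noise level. Choose $P_0,P_1,\varphi$ with cost $(1+o(1))\Lambda_{m,1/4}$. Since $\beta(0)=0$, we have $P_1\ll P_0$.

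Choose $L'\to\infty$ with $L'\Lambda_{m,1/4}/m\to0$, and then $L\to\infty$ with $L\beta(1/L')\to0$. The set $\{\ell\ge L'\}$ has $P_0$-mass at most $1/L'$, and hence $P_1$-mass at most $\beta(1/L')$. Setting $\varphi$ to zero wherever $\ell<L'$ or $\varphi<L$ lowers $\mathbb E_1\varphi$ by at most
$$L'\mathbb E_0\varphi+L\beta(1/L')=o(1).$$
After renormalizing, we may assume that $\ell\ge L'$ and $\varphi\ge L$ wherever $\varphi>0$.

Fix $\zeta\in(0,1)$ and $\kappa>1/4$. The CSR draws an outcome $k$ with probability $\varphi_kP_1(k)$. The nodes then use Theorem 5 with a trusted probe and
$$\lambda_k=(1-\zeta)/\sqrt{\varphi_k},\qquad\gamma_k=(1-\zeta)^2\ell_k.$$
These parameters are admissible for large $m$, and one probe state serves for all $k$.

Consider a test whose rates given $k$ are $a_k,b_k$. Put $g_k=\min\{1,\ell_k\varphi_ka_k\}$, with $g_k=0$ where $\varphi_k=0$. Equation (10) reads
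$$\sqrt{b_k}\le\sqrt{a_k}+(1-\zeta)\sqrt{g_k/\varphi_k}.$$
Minkowski's inequality over $k$ gives $\sqrt b\le\sqrt a+(1-\zeta)\sqrt{\mathbb E_1g}$. Also
$$\mathbb E_0g\le\sum_k\varphi_kP_1(k)a_k=a,$$
so $\mathbb E_1g\le\beta(a)$. In the same way, $\sqrt b\le\sqrt a+L^{-1/2}$. Lemma 2 now gives the profile $\beta$ for large $m$. Averaging (9) over $k$, we find
$$r\le\frac{\kappa\,\mathbb E_1\varphi^2+(1+\zeta)(n/h)\,\mathbb E_0\varphi}{(1-\zeta)^2}.$$
Letting $\kappa\to1/4$ and $\zeta\to0$ completes the proof. ∎

## VI. Discussion

We have found the optimal error of a decentralized sensor network under Gaussian and zero-concentrated privacy, including its leading constant as $m\to\infty$. For a general nontrivial profile, the gain over the classical rate is of order $m\beta(1/m)$. This is the largest ratio of true to false positives allowed at false-positive rate $1/m$. A node that knows its parameter can apply $U_{\theta_i}$ directly, so the same advantage holds for privately summing ordinary classical data.

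Several questions remain. We have not closed the factor $4/3$ in Theorems 2 and 3, nor decided whether a trusted state is needed for those constants. The dependence of Theorem 3 on $\beta(1/2)$ is not optimized. The correction terms in Theorem 1 may decay slowly, so it does not predict the advantage at a given finite size. Finally, our guarantees concern a single release with noiseless hardware. Repeated releases need a separate analysis, since an adversary can entangle its probes across them.

## Appendix A: One jump covers every change of a parameter

This appendix proves the interpolation bound used in Theorem 5. A central difference accounts for a change in the field to first order, and the rare long jumps account for the remainder.

**Lemma 3 (Interpolation).** Let $\xi=\tau\Delta\le1/2$ and $f(z)=DU_z\Omega$, for any bounded linear map $D$ and vector $\Omega$. For all $z$ and $|x|\le\Delta$,
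$$\|f(z+x)-f(z)\|^2\le C_\xi\,\mathbb E\|f(z+\mathcal J)\|^2,\qquad C_\xi=\frac1{1-\xi^3}+C^2\xi,$$
where $C$ is an absolute constant.

*Proof.* Consider
$$R_x(u)=e^{i\tau xu}-1-i\frac x\Delta\sin(\xi u).$$
Its Taylor series starts at order two, and its coefficient of order $k$ has modulus at most $2\xi^k/k!$. Thus $R_x$ and its first six derivatives are $O(\xi^2)$ on $[-1,1]$.

Multiply $R_x$ by a fixed smooth function that equals one on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Expand the product in a Fourier series of period two. Integrating by parts six times gives
$$R_x(u)=\sum_{j\in\mathbb Z}b_je^{i\pi ju}\quad(|u|\le\tfrac12),\qquad|b_j|\le C\xi^2\nu_j.$$
Since $\|N\|\le1/2$, we may substitute $N$ for $u$:
$$U_x-1=\frac x{2\Delta}(U_\Delta-U_{-\Delta})+\sum_jb_jU_{\pi j/\tau}.$$
It follows that
$$\|f(z+x)-f(z)\|\le\tfrac12\|f(z+\Delta)\|+\tfrac12\|f(z-\Delta)\|+C\xi^2\sum_j\nu_j\|f(z+\pi j/\tau)\|.$$
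Apply the Cauchy–Schwarz inequality with the jump probabilities $(1-\xi^3)/2$, $(1-\xi^3)/2$ and $\xi^3\nu_j$ as weights. The squared coefficients divided by these weights sum to $C_\xi$. ∎

## Appendix B: Classical protocols have normalized error of order at least $m$

For completeness, we recall the conditional-independence argument behind the classical column of Table I [6–8]. Suppose that all messages are classical and the only trusted resource is the CSR. The nodes may know their parameters exactly. Suppose also that every attack has total variation distance at most $v<1$. Each fixed requirement in Table I implies such a bound.

Choose groups and uniform bits $X_j$ as in Theorem 4, and treat the client and any leftover nodes as one further party. Let $\mathcal T$ consist of the CSR values and all messages between these $m+1$ parties. The probability of a transcript factors over the parties. Given $\mathcal T$, the bits $X_j$ and the client's output are therefore independent, and
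$$r\ge\sum_j\mathbb E\operatorname{Var}(X_j\mid\mathcal T).$$
The coalition outside group $j$ sees all of $\mathcal T$. Its best guess of $X_j$ is thus wrong with probability at least $(1-v)/2$. The variance of a bit is at least half the error probability of the best guess, so $r\ge m(1-v)/4$.
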